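# Minimax estimation of a nonlinear *cis*-acting effect in sparse high-dimensional median regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene expression can be modeled robustly by a median regression with a nonlinear effect of the *cis*-acting copy number variation (CNV) and sparse linear effects of many *trans*-acting CNVs. The usual error bounds for the *cis* effect contain the whole estimation error of the *trans* effects. We determine how much of this error is unavoidable.

Let the *cis* effect have smoothness $\nu$, and let at most $s$ of the $k\to\infty$ *trans* effects be nonzero, with $s\ln k=o(n)$ and $s\le k^{1/2-\iota}$ for a fixed $\iota>0$. The covariates are bounded and well conditioned and satisfy a moment condition. The errors have conditional median zero, and their conditional density is uniformly positive and Lipschitz near zero. Otherwise they may depend arbitrarily on the covariates. For $\nu>1/2$, the minimax rate at a point is
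$$n^{-\nu/(2\nu+1)}+(s\ln k/n)^{5\nu/(6\nu+2)}.$$
For $\nu>5/4$, the minimax rate in $L_2$ is $n^{-\nu/(2\nu+1)}+(s\ln k/n)^{5/6}$. A linear *cis* effect can be estimated at the root-$n$ rate if and only if $s\ln k=O(n^{2/5})$. We also obtain the rates for every density smoothness $\gamma\ge1$.

The lower bounds hold even for independent covariates with a known distribution. The upper bounds are attained by a sequential debiasing method that is tuned with the parameters of the model class. It runs in polynomial time, except for the $L_2$ loss.

**Keywords:** Copy number variation; Debiasing; Heteroscedasticity; Minimax rate; Partially linear model; Robust estimation

## 1. Introduction

The expression of a gene is affected by its own CNV and by CNVs elsewhere in the genome. The first effect is usually dominant and can be nonlinear, while the others are numerous and weak. Wu et al. [21] describe this with a partially linear model fitted by penalized least absolute deviations (LAD). Their errors need only have conditional median zero and a regular density near zero. No moments are required, and no model is imposed on the heteroscedasticity.

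How accurately the *cis* effect can be learned under such assumptions has remained unclear. With sample size $n$, smoothness $\nu$, and $s$ relevant *trans*-acting CNVs, the bound in [21] is at best of order $n^{-\nu/(2\nu+1)}+(s/n)^{1/2}$. It concerns an estimator that knows which CNVs are relevant; see [17] for related oracle theory. It guarantees the univariate nonparametric rate only when $s=O(n^{1/(2\nu+1)})$. In mean regression, penalized estimators have similar bounds [15], and Yu et al. [23] report such a rate as minimax for their formulation of the design.

Debiasing can reduce the influence of nuisance parameters [11, 14, 24]. For one coefficient in a sparse mean regression with $k$ covariates and unknown design distribution, the remaining error is of order $s\ln k/n$. This gives the familiar boundary $s\ln k\asymp n^{1/2}$ [5]. Debiasing a median regression is harder, because the correction involves the conditional error density at zero, which is an arbitrary function of all the covariates. Existing methods add structure, such as errors independent of the covariates [2], an estimable conditional density [3], or a sparse inverse Hessian [22]. To our knowledge, the optimal rate without such structure is unknown, even for a single coefficient.

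In this article, we find this rate up to constants. We consider bounded, well-conditioned designs satisfying a moment condition, with $s\ln k=o(n)$ and $s$ polynomially smaller than $\sqrt k$. For Lipschitz error densities, the main findings are as follows.

- **(a)** The *trans* effects cost polynomially less than the usual bounds suggest. For $\nu=2$, the univariate rate is attainable at a point exactly when $s\ln k=O(n^{11/25})$, and in $L_2$ exactly when $s\ln k=O(n^{13/25})$. The earlier bounds require $s=O(n^{1/5})$.
- **(b)** Median regression is harder than mean regression. The root-$n$ boundary for one coefficient is $n^{2/5}$ instead of $n^{1/2}$.
- **(c)** These boundaries do not improve when the covariates are independent and their distribution is known.

The model is introduced in Section 2. Section 3 presents the estimator and the minimax theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

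## 2. Data and model settings

We consider one gene. Let $(Y_i,T_i,X_i)$, $i\in\{1,\ldots,n\}$, be independent copies of $(Y,T,X)$. Here $Y$ is the expression level, $T\in[0,1]$ is the *cis*-acting CNV, and $X\in[-1,1]^k$ contains the candidate *trans*-acting CNVs. The model is
$$Y=f(T)+X^\top\alpha+\varepsilon,\qquad \Pr(\varepsilon\le0\mid T,X)=1/2.\tag{1}$$
The intercept is absorbed into $f$. Denote the conditional density of $\varepsilon$ near zero by $g(\cdot\mid T,X)$.

Let $\Sigma(\nu,M)$ be the Hölder class of functions on an interval whose derivatives of orders $0,\ldots,\lceil\nu\rceil-1$ are bounded by $M$, the last of them being Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $M$. We use $\nu$ for the smoothness of $f$, and $\gamma\ge1$ for that of $y\mapsto g(y\mid T,X)$. The density condition in [21] corresponds to $\gamma=1$. No smoothness of $g$ in $(T,X)$ is assumed. The Euclidean norm is written $\|\cdot\|$.

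We approximate $f$ by piecewise polynomials of degree $d=\lceil\nu\rceil-1$. Divide an interval $J\subseteq[0,1]$ of length $|J|$ into $L$ equal cells. For $t\in J$, let $z\in[0,1]$ be the relative position of $t$ in its cell. The basis vector $U(t)\in\mathbb R^{L(d+1)}$ has one block per cell. The block of the cell containing $t$ is $\sqrt L\,(1,z,\ldots,z^d)$, and the other blocks are zero. For $f\in\Sigma(\nu,M)$, Taylor expansion on each cell gives a vector $\beta$ with
$$f(t)=U(t)^\top\beta+r(t),\qquad |r(t)|\le M(|J|/L)^\nu,\qquad t\in J.\tag{2}$$
Write $U=U(T)$ and $Z=(U^\top,X^\top)^\top$.

## 3. Robust sequentially debiased estimation

Split the sample into three parts of nearly equal size. The tuning parameters $h,b,J,L$ and the constants $A_1,A_2,\eta$ are specified in Section 3.1.

On the first part, compute an $\ell_1$-penalized LAD estimate in the manner of [1]. Minimize the average absolute residual plus $\lambda\|\alpha\|_1$, where $\lambda=A_1(\ln k/n)^{1/2}$. In this fit, $f$ is an unpenalized piecewise polynomial of degree $d$ on $L_0=\lceil h^{-1/\nu}\rceil$ equal cells of $[0,1]$. Retain the resulting $\tilde\alpha$.

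On the second part, fit a polynomial of degree $d$ to $Y-X^\top\tilde\alpha$ by LAD within each of the $L$ cells of $J$. Write the result as $U(t)^\top\tilde\beta$.

From the third part, retain the observations with $T_i\in J$ and label them $1,\ldots,N$. Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for integers $1\le j<\gamma$. Define
$$e_i=Y_i-U_i^\top\tilde\beta-X_i^\top\tilde\alpha,\qquad \psi_i=\tfrac12-\mathbf 1(e_i\le0),\qquad K_i=b^{-1}K(e_i/b).$$
For a unit vector $u$, we estimate $u^\top\beta$ by
$$\hat\Theta_u=u^\top\tilde\beta+\frac1N\sum_{i=1}^Nw_i\psi_i.\tag{3}$$

Let $\bar u=(u^\top,0^\top)^\top$. To remove the first-order bias, the weights should satisfy $N^{-1}\sum_iw_i\,g(0\mid T_i,X_i)Z_i\approx\bar u$. The density values are unknown, but $K_i$ is a noisy and nearly unbiased substitute [16]. Weights fitted to all the $K_i$ at once would depend on the errors that they multiply in (3). We therefore fix each $w_i$ before looking at $Y_i$, and let later weights repair the accumulated imbalance.

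### 3.1. Computation

Let $q=\ln k\ge2$. For $S=(S_\beta,S_\alpha)\in\mathbb R^{L(d+1)}\times\mathbb R^k$, define
$$\Psi(S)=\frac{\eta b}{2}\left(\frac{\|S_\beta\|^2}{L}+\frac{\|S_\alpha\|_q^2}{q}\right).$$

**Algorithm: Sequential balancing in direction $u$**

Initialize $S_0=0$. For $i=1,\ldots,N$:

1. Compute $v_i=\nabla\Psi(S_{i-1})$.
2. Let $w_i$ be $Z_i^\top v_i$ clipped to $[-A_2\sqrt L,A_2\sqrt L]$.
3. Update $S_i=S_{i-1}+\bar u-w_iK_iZ_i$.

Return $\hat\Theta_u$ from (3).

Run the algorithm for every $u$ in a $1/2$-net $\mathcal N$ of the unit sphere, with $|\mathcal N|\le5^{L(d+1)}$. The final estimate is
$$\hat\beta\in\arg\min_{\beta'}\max_{u\in\mathcal N}|u^\top\beta'-\hat\Theta_u|,\qquad \hat f(t)=U(t)^\top\hat\beta.\tag{4}$$

The update is a form of $q$-norm mirror descent [10]. Steering a running imbalance toward zero is also the idea of defensive forecasting [20]. Sequential debiasing weights were developed in [7, 8] for adaptively collected covariates. Here the observations are independent, and the sequential construction removes the need to estimate $g$.

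**Tuning parameter selection:** Define
$$\kappa_1=\frac{\nu(4\gamma+1)}{\nu(2\gamma+1)+\gamma},\qquad \kappa_2=\frac{4\gamma+1}{2\gamma+1}.$$
Both exceed one when $\nu>1/2$. Take $\kappa=\kappa_1$ for estimation at a point $t_0$, and $\kappa=\kappa_2$ for estimation in $L_2$. Set
$$h=\max\left\{(s\ln k/n)^{1/2},\ n^{-\nu/\{(2\nu+1)\kappa\}}\right\},\qquad \theta=h^\kappa,\qquad b=(\theta/h)^{1/\gamma}.\tag{5}$$

- At a point, let $J\ni t_0$ have length $\theta^{1/\nu}$, and take $L=1$.
- In $L_2$, take $J=[0,1]$ and $L=\lceil\theta^{-1/\nu}\rceil$.
- For affine $f$, take $d=1$ and let $\nu\to\infty$ in the tuning formulas. Then $\kappa=\kappa_2$, $J=[0,1]$, $L=L_0=1$, and $r=0$.

The constants $A_1$, $A_2$ and $1/\eta$ are sufficiently large and depend only on $\nu,\gamma,K$ and the constant $M$ below. When $L=1$, the method requires three linear programs and a bounded number of passes, each costing $O(nk)$ operations. For the $L_2$ loss, the number of passes is exponential in $L$.

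### 3.2. Minimax properties

Fix $\gamma\ge1$, $\iota\in(0,1/2)$, and a constant $M$ that is sufficiently large in terms of $\gamma$. The following conditions are assumed.

**(C1)** $f\in\Sigma(\nu,M)$, and $\alpha$ has at most $s$ nonzero components.

**(C2)** $T$ has a density between $1/M$ and $M$ on $[0,1]$. Almost surely, for all $v\in\mathbb R^k$,
$$\operatorname{var}(X^\top v\mid T)\ge\|v\|^2/M,\qquad \mathrm E\{(X^\top v)^{10}\mid T\}\le M\|v\|^{10}.$$

**(C3)** Given $(T,X)$, the error has a density $g(\cdot\mid T,X)\in\Sigma(\gamma,M)$ on $[-1,1]$, and $g(0\mid T,X)\ge1/M$.

**(C4)** As $n\to\infty$, we have $k\to\infty$, $s\ln k/n\to0$, and $1\le s\le k^{1/2-\iota}$.

Condition (C2) allows dependence between the *cis*- and *trans*-acting CNVs and requires no sparsity of that dependence. Condition (C3) places no restriction on the tails. The bound $s\le k^{1/2-\iota}$ and the largeness of $M$ are used only for the lower bounds.

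Let $\mathcal P$ be the class of distributions satisfying (1) and (C1)–(C3). We call $\rho_n$ the *minimax rate* for a loss if some estimator has loss $O_P(\rho_n)$ uniformly over $\mathcal P$ and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{P\in\mathcal P}\Pr(\text{loss}\ge c\rho_n)>0.$$

**Theorem 1.** *Assume (C1)–(C4) with $\nu>1/2$, and fix $t_0\in[0,1]$. The minimax rate for the loss $|\hat f(t_0)-f(t_0)|$ is*
$$n^{-\nu/(2\nu+1)}+\left(\frac{s\ln k}{n}\right)^{\kappa_1/2}.$$

**Theorem 2.** *Assume (C1)–(C4) with $\nu>1+1/(4\gamma)$. The minimax rate for the loss $\|\hat f-f\|_{L_2[0,1]}$ is*
$$n^{-\nu/(2\nu+1)}+\left(\frac{s\ln k}{n}\right)^{(4\gamma+1)/(4\gamma+2)}.$$

**Theorem 3.** *Assume (C1)–(C4), with $\Sigma(\nu,M)$ replaced by the class of affine functions. The minimax rate for the absolute error in the slope of $f$ is*
$$n^{-1/2}+\left(\frac{s\ln k}{n}\right)^{(4\gamma+1)/(4\gamma+2)}.$$
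*In particular, uniformly root-$n$ consistent estimation is possible if and only if $s\ln k=O(n^{2\gamma/(4\gamma+1)})$.*

In each theorem, the rate is attained by (4). The lower bounds already hold when $T$ is uniform on $[0,1]$ and $X$ is independent of $T$ and uniform on $\{-1,1\}^k$. Table 1 gives the rates for Lipschitz densities.

**Table 1:** Cost of the *trans* effects for $\gamma=1$, under (C1)–(C4).

| Target | Additional error | Largest order of $s\ln k$ with no loss in rate |
|---|---|---|
| $f(t_0)$, $\nu>1/2$ | $(s\ln k/n)^{5\nu/(6\nu+2)}$ | $n^{(4\nu+3)/(10\nu+5)}$ |
| $f$ in $L_2$, $\nu>5/4$ | $(s\ln k/n)^{5/6}$ | $n^{(4\nu+5)/(10\nu+5)}$ |
| Slope of an affine $f$ | $(s\ln k/n)^{5/6}$ | $n^{2/5}$ |

The exponents balance two errors. Replacing the density by $K_i$ costs $hb^\gamma$, and the noise in $K_i$ leaves an imbalance that costs $h^2/(|J|b)^{1/2}$. The lower bounds show that every method faces the same tradeoff. Weak *trans* effects, combined with a small change of the error density on the scale $b$, can cancel a *cis* effect exactly in the distribution of $(T,Y)$. Since the relevant CNVs cannot be located, observing $X$ does not reveal the cancellation.

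This obstruction is absent from mean regression with the same design. If the errors have conditional mean zero and bounded variance, and $\|\alpha\|$ is bounded, then smoothing $Y$ against $T$ attains the univariate rate for every $s$.

The least favorable distributions are otherwise regular. Their errors have exponential tails. In Theorem 3, every row of the inverse of $\mathrm E\{g(0\mid T,X)ZZ^\top\}$ has at most $s+2$ nonzero entries under these distributions. Hence neither moment conditions nor this degree of inverse Hessian sparsity restores the $n^{1/2}$ boundary.

Finally, standard normal errors satisfy (C3). Theorem 2 thus shows that the first-order term $(s\ln k/n)^{1/2}$ can also be avoided in the normal partially linear model, for the designs and smoothness levels that it covers.

## 4. Discussion

We have determined the cost of sparse *trans* effects for estimating the *cis* effect under a conditional median restriction. The cost is smaller than the error of the pilot fit, and it depends on the smoothness of the error density. When it dominates, the pointwise and $L_2$ rates have different exponents, which does not happen in univariate regression over Hölder classes. The lower bounds apply to all estimators, including those that use a network built from the observed CNVs.

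Several restrictions should be noted. The least favorable *trans* coefficients are of order $(\ln k/n)^{1/2}$, so a minimum signal condition that guarantees their selection would exclude them. The method uses $\nu$, $\gamma$ and $M$. It also uses $s$, except when the second term in the maximum in (5) is known to dominate. We have not settled adaptation, polynomial-time attainment of the $L_2$ rate, the $L_2$ rate for $\nu\le1+1/(4\gamma)$, or optimality when $s$ is of order $\sqrt k$ or larger. The results are asymptotic, and no numerical study has been conducted.

## Appendix

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that do not depend on $n,k,s$ or $P$. We use the symmetrization, contraction, Efron–Stein and bounded differences inequalities in their standard forms [4].

### A.1. Preliminaries

In all three settings, $h\to0$, and $\theta$ and $b$ are fixed positive powers of $h$. The claimed minimax rate is of order $\theta$. Substituting $\kappa$ gives
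$$\theta=hb^\gamma,\qquad |J|b^{2\gamma+1}=h^2,\qquad h^2\le b^3,\qquad \frac{h^4}{b}\le\frac{h^4}{|J|b}=\theta^2.\tag{6}$$
Since $h\ge\theta\ge n^{-\nu/(2\nu+1)}$, we also have
$$|r|\le C\theta,\qquad \frac{L_0}{n}\le Ch^2,\qquad \frac{L}{n|J|}\le C\theta^2,\qquad \frac{L^3}{n|J|b}\to0.\tag{7}$$
When $L=1$, the last relation follows from $\theta^2/b\to0$. In Theorem 2, $b=\theta^{2/(4\gamma+1)}$, so the last ratio is at most $C\theta^{2-2/\nu-2/(4\gamma+1)}$. This exponent is positive because $\nu>1+1/(4\gamma)$.

For $A>0$, let $H_A(z)=\min(z^2,A|z|)$.

**Lemma 1.** *Let $U$ be built from any interval $J$ and any number $L$ of cells, and take expectations conditionally on $T\in J$. Under (C2), for every $v$, the variable $H=H_A(Z^\top v)$ satisfies*
$$\mathrm EH\ge c\min\{\|v\|^2,A\|v\|/\sqrt L\},\qquad \{\mathrm E(H^2\mid T)\}^{1/2}\le C\,\mathrm E(H\mid T).$$
*The constants depend only on $M$ and $d$.*

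**Proof.** Write $v=(v_\beta,v_\alpha)$ and $\sigma^2=(U^\top v_\beta)^2+\|v_\alpha\|^2$. By (C2), $|v_\alpha^\top\mathrm E(X\mid T)|\le C\|v_\alpha\|$. Hence
$$\mathrm E\{(Z^\top v)^2\mid T\}\ge\{U^\top v_\beta+v_\alpha^\top\mathrm E(X\mid T)\}^2+\|v_\alpha\|^2/M\ge c\sigma^2.$$
Also, $\mathrm E\{(Z^\top v)^4\mid T\}\le C\sigma^4$. The Paley–Zygmund inequality gives $\Pr(|Z^\top v|\ge c\sigma\mid T)\ge c$, so $\mathrm E(H\mid T)\ge cH_A(\sigma)$. On the other hand,
$$\mathrm E(H^2\mid T)\le C\min(\sigma^4,A^2\sigma^2)=CH_A(\sigma)^2.$$
This proves the second claim.

The bounds on the density of $T$ give $\mathrm E(U^\top v_\beta)^2\ge c\|v_\beta\|^2$, and so $\mathrm E\sigma^2\ge c\|v\|^2$. Moreover, $\sigma\le C\sqrt L\|v\|$. The first claim follows from $H_A(\sigma)=\sigma^2\min(1,A/\sigma)$. ∎

### A.2. The pilot estimates

**Lemma 2.** *Uniformly over $\mathcal P$,*
$$\|\tilde\alpha-\alpha\|+\sup_{t\in J}|U(t)^\top(\tilde\beta-\beta)|=O_P(h),\qquad \|\tilde\alpha-\alpha\|_1=O_P\{h^2(n/\ln k)^{1/2}\}.$$

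**Proof.** By (1) and (C3), the function
$$\mathrm E(|\varepsilon-z|-|\varepsilon|\mid T,X)=\int_0^z\{2\Pr(\varepsilon\le y\mid T,X)-1\}\,dy$$
lies between $cH_1(z)$ and $Cz^2$. Since $H_1(z)\le4H_1(z-a)+4a^2$, for any $z$ and $a$ depending on $(T,X)$ we have
$$\mathrm E(|\varepsilon+a-z|-|\varepsilon+a|\mid T,X)\ge cH_1(z)-Ca^2.\tag{8}$$

*The first fit.* Here $U$ has $L_0$ cells on $[0,1]$, and the approximation error is at most $Ch$. Let $v=(v_\beta,v_\alpha)$ denote a deviation from the Taylor coefficients and $\alpha$. For a large fixed $x$, put $R=xh$ and
$$\mathcal K=\{v:\|v\|\le R,\ \lambda\|v_\alpha\|_1\le R^2\}.$$
Since $\nu>1/2$, we have $R\sqrt{L_0}\to0$. By (8) and Lemma 1, the expected increase in the loss at $v\in\mathcal K$ is at least $c\|v\|^2-Ch^2$. The increase in the penalty is at least
$$\lambda\|v_\alpha\|_1-2\lambda\sqrt s\,\|v\|\ge\lambda\|v_\alpha\|_1-2A_1hR.$$
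On the boundary of $\mathcal K$, the objective therefore exceeds its value at $v=0$ by at least
$$cR^2-Ch^2-2A_1hR-\Xi,\tag{9}$$
where $\Xi$ is the supremum over $\mathcal K$ of the absolute centered empirical loss difference.

Symmetrization and contraction give
$$\mathrm E\Xi\le C\{R(L_0/n)^{1/2}+(R^2/\lambda)(\ln k/n)^{1/2}\}\le C(Rh+R^2/A_1).$$
Each loss difference is bounded by $C\sqrt{L_0}R+R^2/\lambda$. By the Efron–Stein inequality, the standard deviation of $\Xi$ is at most $C(Rh+R^2/\sqrt{\ln k})$. Choose $A_1$ large. For all sufficiently large $x$, Chebyshev's inequality shows that (9) is positive with probability at least $1-C(x^{-2}+1/\ln k)$. By convexity, every minimizer then lies in $\mathcal K$. This proves both bounds for $\tilde\alpha$.

*The second fit.* Condition on a first subsample for which $\|\tilde\alpha-\alpha\|\le xh$, and allow constants to depend on $x$. By (6) and (7),
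$$h^2n|J|/L\ge cb^{-2\gamma},$$
whereas $L$ is at most a fixed power of $1/b$. By the binomial tail bound, with probability tending to one, every cell contains at least $cn|J|/L$ observations of the second subsample. Condition on the cell memberships.

Consider a cell with $N'$ observations, and use the basis $(1,z,\ldots,z^d)$ on it. Apply (8) with $a=r(T)+X^\top(\alpha-\tilde\alpha)$, whose second moment on the cell is at most $Ch^2$. By Lemma 1 for this single cell, the expected increase in the loss on the sphere of radius $R'\le1$ around the Taylor coefficients is at least $cR'^2-Ch^2$.

The supremum of the absolute centered empirical loss difference on this sphere has mean at most $CR'/\sqrt{N'}\le CR'h$. By bounded differences, it is at most $CR'h$ except with probability $\exp(-cN'h^2)$. Take $R'$ to be a large multiple of $h$. Convexity then bounds the coefficient error by $R'$. The total failure probability over all cells is at most $L\exp(-cb^{-2\gamma})\to0$. ∎

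### A.3. The balancing weights

In Sections A.3 and A.4, we condition on the first two subsamples and suppose that the bounds of Lemma 2 hold with a fixed constant. Generic constants may depend on that constant, but $\eta$ and $A_2$ will not. We also condition on which observations of the third subsample fall in $J$, and suppose that $N\ge cn|J|$. This has probability tending to one. The retained observations are independent and follow the conditional law given $T\in J$.

Put
$$\Delta=(\beta-\tilde\beta,\ \alpha-\tilde\alpha),\qquad m_i=Z_i^\top\Delta,\qquad r_i=r(T_i),\qquad \mathcal B_i=\{|m_i|>b\}.$$
Then $e_i=\varepsilon_i+m_i+r_i$. Lemma 2, (C2) and (6) give
$$\|\Delta\|\le Ch,\qquad \mathrm E(m_i^{10}\mid T_i)\le Ch^{10},\qquad \Pr(\mathcal B_i\mid T_i)\le C(h/b)^{10}\le Cb^5.\tag{10}$$
Outside $\mathcal B_i$, the variable $K_i$ vanishes unless $|\varepsilon_i|\le3b$. Thus (C3) and the vanishing moments of $K$ imply that, outside $\mathcal B_i$,
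$$\mathrm E(K_i\mid T_i,X_i)=g(0\mid T_i,X_i)+O(b^\gamma+|m_i|+\theta),\qquad \mathrm E(|K_i|+bK_i^2\mid T_i,X_i)\le C_K.\tag{11}$$
Here $C_K$ depends only on $M$ and $K$. We always have $|K_i|\le C/b$.

**Lemma 3.** *For suitable $\eta$ and $A_2$, and for each unit vector $u$, with probability at least $1-\exp\{-c(Nb/L)^{1/2}\}$,*
$$\sum_{i=1}^Nw_i^2\le CN,\qquad \|S_{N,\beta}\|^2\le\frac{CNL}{b},\qquad \|S_{N,\alpha}\|_\infty^2\le\frac{CN\ln k}{b}.\tag{12}$$

**Proof.** For $q\ge2$, the function $\Phi=\|\cdot\|_q^2/2$ satisfies [9]
$$\Phi(S+y)\le\Phi(S)+\nabla\Phi(S)^\top y+(q-1)\|y\|_q^2/2,\qquad |\nabla\Phi(S)^\top y|\le\|S\|_q\|y\|_q.$$
We have $\|U_i\|^2\le(d+1)L$ and $\|X_i\|_q\le k^{1/q}=e$. With $C_0=d+5$, it follows that
$$\Psi(S_i)-\Psi(S_{i-1})\le\|v_i\|-K_iw_iZ_i^\top v_i+C_0\eta b(1+K_i^2w_i^2),\tag{13}$$
$$|Z_i^\top v_i|\le C\{b\Psi(S_{i-1})\}^{1/2}.\tag{14}$$

Set $H_i=w_iZ_i^\top v_i=H_{A_2\sqrt L}(Z_i^\top v_i)$, so that $H_i\ge w_i^2$. Define
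$$W_i=\Psi(S_i)+\frac1{8M}\sum_{j\le i}w_j^2,\qquad \xi_i=\left(K_i-C_0\eta bK_i^2-\frac1{8M}\right)H_i.$$
Choose $\eta$ so that $C_0\eta\le1$ and $C_0\eta C_K\le1/(8M)$. Then (13) gives
$$W_i-W_{i-1}\le\|v_i\|+1-\xi_i.\tag{15}$$

Let $\mathrm E_i$ denote expectation given observations $1,\ldots,i-1$, which determine $v_i$. The Cauchy–Schwarz inequality given $T_i$, Lemma 1 and (10) yield
$$\mathrm E_i(H_i\mathbf 1_{\mathcal B_i})\le Cb^2\,\mathrm E_iH_i.$$
The factor multiplying $H_i$ in $\xi_i$ is bounded in absolute value by $C/b$. Outside $\mathcal B_i$, by (11), its conditional mean is at least $3/(4M)-o(1)$, and its conditional absolute mean is bounded. Therefore
$$\mathrm E_i\xi_i\ge\frac{\mathrm E_iH_i}{2M},\qquad \mathrm E_i|\xi_i|\le C\,\mathrm E_iH_i.\tag{16}$$
By Lemma 1, there is $c_*>0$, depending only on $M$ and $d$, such that for $A_2\ge1/c_*$,
$$\frac{\mathrm E_iH_i}{4M}\ge c_*\min(\|v_i\|^2,A_2\|v_i\|)\ge\|v_i\|-\frac1{4c_*}.\tag{17}$$

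Put $C_*=1+1/(4c_*)$, and let $\tau$ be the first index with $W_i>(C_*+1)N$. For $i\le\tau$, (14) gives
$$|\xi_i|\le(C/b)A_2\sqrt L\,|Z_i^\top v_i|\le\Gamma,\qquad \Gamma=C(LN/b)^{1/2}.$$
Take $\mu=c/\Gamma$ with $c$ small. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with (16), we obtain
$$\mathrm E_ie^{-\mu\xi_i}\le\exp\{-\mu\mathrm E_i\xi_i+\mu^2\Gamma\,\mathrm E_i|\xi_i|\}\le\exp\{-\mu\mathrm E_iH_i/(4M)\}.$$
By (15) and (17), the process $\exp\{\mu(W_i-C_*i)\}$ stopped at $\tau$ is a supermartingale starting at one. If $\tau\le N$, its final value exceeds $e^{\mu N}$. Hence
$$\Pr(\tau\le N)\le e^{-\mu N}=\exp\{-c(Nb/L)^{1/2}\}.$$
On the complementary event, $W_N\le(C_*+1)N$, which implies (12). ∎

### A.4. Upper bounds in Theorems 1–3

Since $S_N=N\bar u-\sum_iw_iK_iZ_i$, we have the exact decomposition
$$\hat\Theta_u-u^\top\beta=\frac1N\sum_{i=1}^Nw_i(\psi_i-K_im_i)-\frac{S_N^\top\Delta}{N}.\tag{18}$$
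By (7), $L=o\{(Nb/L)^{1/2}\}$. Thus (12) holds for all $u\in\mathcal N$ simultaneously, with probability tending to one. On this event, Lemma 2, (6) and (7) give
$$\frac{|S_N^\top\Delta|}{N}\le Ch\left(\frac{L}{Nb}\right)^{1/2}+Ch^2\left(\frac{n}{Nb}\right)^{1/2}\le C\theta.\tag{19}$$

For the first term of (18), define
$$\omega_i=\psi_i-K_im_i\mathbf 1_{\mathcal B_i^c},\qquad \bar\omega_i=\mathrm E(\omega_i\mid T_i,X_i),\qquad \varrho_i=\bar\omega_i-K_im_i\mathbf 1_{\mathcal B_i}.$$
Then $|\omega_i|\le C$ and $\psi_i-K_im_i=(\omega_i-\bar\omega_i)+\varrho_i$.

The weight $w_i$ is determined by $(T_i,X_i)$ and the earlier observations. By Hoeffding's lemma, for every real $a$,
$$\mathrm E\exp\Big\{a\sum_iw_i(\omega_i-\bar\omega_i)-Ca^2\sum_iw_i^2\Big\}\le1.$$
Take $a=\pm(xL/N)^{1/2}$ and apply Markov's inequality. Outside an event of probability $2\cdot5^{L(d+1)}e^{-xL}$, every $u\in\mathcal N$ satisfying (12) has
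$$\frac1N\Big|\sum_iw_i(\omega_i-\bar\omega_i)\Big|\le C(xL/N)^{1/2}\le C\sqrt x\,\theta.\tag{20}$$
The exceptional probability tends to zero as $x\to\infty$, uniformly in $L\ge1$.

Next, (1) and (C3) give
$$\mathrm E(\psi_i\mid T_i,X_i)=g(0\mid T_i,X_i)(m_i+r_i)+O\{(m_i+r_i)^2\}.$$
For $|m_i+r_i|\le1$ this follows from the Lipschitz property, and otherwise from the boundedness of $\psi_i$ and $g(0\mid T_i,X_i)$. Combining it with (11),
$$|\varrho_i|\le C\left(\theta+m_i^2+b^\gamma|m_i|+b^{-1}|m_i|\mathbf 1_{\mathcal B_i}\right).$$
By (10) and (6),
$$\mathrm E\varrho_i^2\le C\left(\theta^2+h^4+b^{2\gamma}h^2+h^{10}/b^{10}\right)\le C\theta^2,$$
where we used $h^{10}/b^{10}=(h^4/b)(h^2/b^3)^3\le\theta^2$. The variables $\varrho_i$ do not depend on $u$. The Cauchy–Schwarz and Markov inequalities therefore give
$$\max_{u\in\mathcal N}\frac1N\Big|\sum_iw_i\varrho_i\Big|=O_P(\theta).\tag{21}$$

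Equations (18)–(21) and the net property yield
$$\|\hat\beta-\beta\|\le2\max_{u\in\mathcal N}|u^\top(\hat\beta-\beta)|\le4\max_{u\in\mathcal N}|\hat\Theta_u-u^\top\beta|=O_P(\theta).$$
Lemma 2 allows the conditioning to be removed, and all bounds are uniform over $\mathcal P$.

When $L=1$, the basis is bounded, so (2) gives $\sup_{t\in J}|\hat f(t)-f(t)|=O_P(\theta)$. This proves the upper bounds in Theorems 1 and 3, with the slope estimated by $\hat f(1)-\hat f(0)$. When $J=[0,1]$, we have $\|\hat f-f\|_{L_2}\le C\|\hat\beta-\beta\|+C\theta$. This proves the upper bound in Theorem 2. ∎

### A.5. Lower bounds in Theorems 1–3

Let $T$ be uniform on $[0,1]$, and let $X$ be independent of $T$ and uniform on $\{-1,1\}^k$. This design satisfies (C2).

With $\alpha=0$ and standard normal errors, (1) is a univariate regression. Its minimax rate over $\Sigma(\nu,M)$ is $n^{-\nu/(2\nu+1)}$, both at a point and in $L_2$ [18, 19], and the rate for a slope is $n^{-1/2}$. It remains to establish the second term of each rate.

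We average over the support of $\alpha$, as in [5, 13]. The overlap inequality in the next proof is a version of the maximal correlation bound in [6].

**Lemma 4.** *Under a law $Q$, let $X$ be uniform on $\{-1,1\}^k$ and independent of $(T,Y)$. For each $\Omega\subset\{1,\ldots,k\}$ of size $s$, let $P_\Omega$ have density $\Lambda(X_\Omega,T,Y)$ with respect to $Q$. Suppose that $\Lambda$ is symmetric in its first $s$ arguments and that its average over them is one. Put $\chi=\mathrm E_Q(\Lambda-1)^2$, and let $\bar P$ be the average of $P_\Omega^n$ over $\Omega$. Then*
$$\mathrm E_{Q^n}(d\bar P/dQ^n)^2\le\exp\{(s^2/k)e^{n\chi/s}\}.$$

**Proof.** By symmetry, the Walsh expansion of $\Lambda_\Omega=\Lambda(X_\Omega,T,Y)$ has the form
$$\Lambda_\Omega=1+\sum_{\emptyset\ne I\subseteq\Omega}a_{|I|}(T,Y)\prod_{j\in I}X_j.$$
If $|\Omega\cap\Omega'|=O$, orthogonality gives
$$\mathrm E_Q\Lambda_\Omega\Lambda_{\Omega'}=1+\sum_{l=1}^s\binom Ol\mathrm E_Qa_l^2\le1+\frac Os\sum_{l=1}^s\binom sl\mathrm E_Qa_l^2=1+\frac{O\chi}{s}.$$
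The required second moment is thus at most $\mathrm E\exp(n\chi O/s)$, where $O$ is the overlap of two independent uniform supports. This overlap is hypergeometric. Its moment generating function is bounded by that of the binomial law with parameters $s$ and $s/k$ [12, Theorem 4]. We obtain the bound $\{1+(s/k)e^{n\chi/s}\}^s$, which proves the claim. ∎

From now on, take $h=c_0(s\ln k/n)^{1/2}$ with a small constant $c_0$. Define $\theta$, $b$ and $|J|$ from this $h$ as in Section 3.1. Relations (6) still hold, and $\theta\le h\le b\le1$.

**Lemma 5.** *There are $c_0,c_1>0$ and a law $Q$ with the following property. Let $|f|\le c_1\theta$, and let $f$ vanish outside a set of measure $2|J|$. Then there are laws $P_{f,\Omega}$ satisfying (1), (C2) and (C3), with cis effect $f$ and $s$ nonzero trans effects, such that the total variation distance between $Q^n$ and the average of $P_{f,\Omega}^n$ over $\Omega$ tends to zero. The law $Q$ does not depend on $f$.*

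**Proof.** *Step 1: construction.* Let $\alpha_j=h/\sqrt s$ for $j\in\Omega$, and $\alpha_j=0$ otherwise. Then $X^\top\alpha=hV$, where $V=s^{-1/2}\sum_{j\in\Omega}X_j$. The variable $V$ is symmetric, with $\mathrm EV^2=1$, $\mathrm EV^4\le3$, and $\mathrm Ee^{aV}\le e^{a^2/2}$. Define
$$p_0(v)=\frac{\mathbf 1(|v|\le2)}{\Pr(|V|\le2)},\qquad p_1(v)=\frac{v\mathbf 1(|v|\le2)}{\mathrm E\{V^2\mathbf 1(|V|\le2)\}}.$$
The denominators are at least $3/4$ and $1/4$, respectively. Put
$$D(y,v)=\frac{(y-hv)\{p_0(v)y-p_1(v)b^2/h\}}{y^2+b^2}.$$
Since $\mathrm E\{(y-hV)p_0(V)\}=y$ and $\mathrm E\{(y-hV)p_1(V)\}=-h$, we have
$$D(hv,v)=0\ \text{ for all }v,\qquad \mathrm ED(y,V)=1\ \text{ for all }y.\tag{22}$$

Let $G_0$ and $g_0$ be the standard logistic distribution function and density. Define
$$\bar G(y)=\mathrm EG_0(y-hV),\qquad \bar g=\bar G',\qquad B_t(y)=\bar G(y)-\bar G\{y-f(t)\}.$$
Under $P_{f,\Omega}$, let $Y$ depend on $(T,X)$ only through $(T,V)$, with conditional distribution function
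$$F(y\mid t,v)=G_0\{y-f(t)-hv\}+B_t(y)\,D\{y-f(t),v\}.\tag{23}$$
Step 2 verifies that this is a distribution function. By (22),
$$F\{f(t)+hv\mid t,v\}=\tfrac12,\qquad \mathrm EF(y\mid t,V)=\bar G(y).\tag{24}$$
The first identity gives model (1). The second shows that the law of $(T,Y)$ does not depend on $f$. Let $Q$ make $T$, $X$ and $Y$ independent, with $Y\sim\bar G$.

*Step 2: regularity.* The logistic density satisfies
$$|g_0^{(j)}|\le C_jg_0,\qquad e^{-|a|}\le g_0(y-a)/g_0(y)\le e^{|a|}.$$
It follows that $\bar g\ge cg_0$, that $|\bar g^{(j)}|\le C_jg_0$, and that $|B_t^{(j)}|\le C_j|f(t)|g_0$ for all $j\ge0$.

With $z=y/b$,
$$D(y,v)=\frac{p_0(v)z^2-\{p_1(v)b/h+p_0(v)vh/b\}z+vp_1(v)}{1+z^2}.$$
The coefficients in the numerator are bounded by $Cb/h$. Hence
$$|D|\le Cb/h,\qquad |\partial_y^jD|\le\frac{C_jb^{1-j}}{h(1+z^2)}\quad(j\ge1).$$

Let $\pi(y)$ be the derivative in $y$ of the second term of (23). It vanishes unless $|v|\le2$ and $f(t)\ne0$. Leibniz's rule and $|f|\le c_1hb^\gamma$ give
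$$|\pi^{(j)}(y)|\le C_jc_1b^{\gamma-j}g_0(y)\quad(j\ge0),\tag{25}$$
$$|\pi(y)|\le Cc_1b^\gamma g_0(y)\left[b+\frac1{1+\{y-f(t)\}^2/b^2}\right].\tag{26}$$

For $|v|\le2$, we have $g_0(y)\le e^3g_0\{y-f(t)-hv\}$. If $c_1$ is small, (25) therefore places the derivative of (23) between $1/2$ and $3/2$ times $g_0\{y-f(t)-hv\}$. The second term of (23) vanishes at $\pm\infty$, so $F$ is a distribution function. The error density is
$$g(y\mid t,v)=g_0(y)+\pi\{y+f(t)+hv\}.$$
It is at least $1/8$ at zero and has exponential tails.

Let $j=\lceil\gamma\rceil-1$. By (25), the derivatives of $\pi$ up to order $j$ are bounded, and
$$|\pi^{(j)}(y)-\pi^{(j)}(y')|\le Cb^{\gamma-j}\min(1,|y-y'|/b)\le C|y-y'|^{\gamma-j}.$$
Thus (C3) holds when $M$ is sufficiently large in terms of $\gamma$.

*Step 3: indistinguishability.* The density of $P_{f,\Omega}$ with respect to $Q$ is $\Lambda=\partial_yF/\bar g$. It is symmetric in $X_\Omega$, and by (24) its average over $X_\Omega$ is one. Since $|f|\le h\le1$,
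$$|g_0\{y-f(t)-hv\}-\bar g(y)|\le Ch(1+|v|)e^{|v|}g_0(y).$$
By (26), $\int\pi^2/\bar g\le Cb^{2\gamma+1}$, and $\pi$ vanishes for $t$ outside a set of measure $2|J|$. Using the exponential moments of $V$ and (6),
$$\chi=\mathrm E_Q(\Lambda-1)^2\le C\left(h^2+|J|b^{2\gamma+1}\right)\le Ch^2.$$
The constant does not depend on $c_0$. Choose $c_0$ so that $n\chi/s\le\iota\ln k$. By Lemma 4 and (C4), the second moment of the mixture likelihood ratio is at most $\exp(k^{-\iota})\to1$. This implies convergence in total variation. ∎

To finish, apply Lemma 5 to $f_0=0$ and to an alternative $f_1$.

- For Theorem 1, take $f_1(t)=c_2\theta\,\phi\{(t-t_0)/\theta^{1/\nu}\}$, where $\phi$ is a fixed smooth function supported on $[-1,1]$, with $0\le\phi\le\phi(0)=1$.
- For Theorems 2 and 3, take $f_1(t)=c_2\theta(t-1/2)$.

For small $c_2$, these functions belong to the required classes and satisfy the assumptions of Lemma 5. In each case, $f_0$ and $f_1$ are at distance at least $c\theta$ in the relevant loss. Both mixtures approach $Q^n$ in total variation, so the two error probabilities of any test between them sum to at least $1-o(1)$.

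Apply this to the test that selects whichever of $f_0,f_1$ is closer to a given estimator. Under some $P_{f_j,\Omega}\in\mathcal P$, that estimator has loss at least $c\theta/2$ with probability at least $1/2-o(1)$. Since $\theta$ is a constant multiple of $(s\ln k/n)^{\kappa/2}$, Theorems 1–3 follow. ∎

In this construction, $g$ depends only on $(T,X_\Omega)$, and the other coordinates of $X$ are independent and centered. In the affine case, $\mathrm E\{g(0\mid T,X)ZZ^\top\}$ therefore consists of one block of size $s+2$ and a diagonal block. This proves the inverse Hessian statement in Section 3.2.
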